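# Stable Equilibria Are Hard to Learn from Exact Payoffs: Tight Rates in $n$-Player Stochastic Games with Independent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the learning rates known for $n$-player stochastic games with independent chains can be improved. Existing algorithms bring the averaged Nikaido–Isoda gap below $\epsilon$ in roughly $\epsilon^{-2}$ episodes, and thereby locate a strongly stable Nash equilibrium (NE) when one exists. We consider a much stronger learner, which knows all transition matrices and reads the exact rewards at any joint state and action. We show that it still needs $\tilde\Omega(\min\{\sqrt{|S|}/\epsilon,\,1/\epsilon^2\})$ queries, where $|S|$ is the number of joint states, even if the game has an $\epsilon$-strongly stable NE and the chains mix in one step. In particular, finding a stable NE takes $2^{\Omega(n)}$ noiseless payoff queries, although polynomially many evaluations of expected payoffs are known to suffice. If the stability condition may weight the players, the exponential bound holds at constant accuracy. We also give a centralized algorithm whose averaged gap matches the lower bound for arbitrary rewards, up to logarithms and a polynomial in the local dimensions.

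## I. Introduction

Computing a Nash equilibrium (NE) is intractable in general, so learning guarantees rest on either a weaker solution concept or a structural assumption. Etesami [1] obtained guarantees of both kinds for stochastic games in which each player controls its own Markov chain and the players interact only through their rewards. For arbitrary rewards, his algorithms make the averaged Nikaido–Isoda gap small. This brings the players close to a NE if the game is socially concave or has a strongly stable equilibrium. With the exploration thresholds held fixed, accuracy $\epsilon$ takes nearly $\epsilon^{-2}$ episodes.

Such a rate usually reflects noise. In this model, however, rewards are deterministic functions of the joint state and action, and they look noisy only because a player cannot observe the others. Moreover, when a stable equilibrium exists, an ellipsoid method computes an $\epsilon$-NE from expected payoffs in time polynomial in $\log(1/\epsilon)$ [6]. One might therefore expect players who pool their observations to learn exponentially faster. We show that they cannot, and we identify how much they can gain.

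### A. Related Work

Games with independent chains were studied in [4]. The learning results of [1] were extended to unknown transitions in [2] and to fully online updates in [3], in both cases with the exponent $\epsilon^{-2}$. Stability is the variational stability of [5], a strict form of the Minty condition. Anagnostides, Farina, Sandholm and Zhang [6] gave the polynomial-time algorithm under that condition. Their query lower bounds concern locating a Minty solution of a general operator, rather than finding an equilibrium of a game.

The closest lower bound is due to Hart and Nisan [7], following [8]. For games without states, they show that exact or exponentially accurate correlated equilibria have randomized cost $2^{\Omega(n)}$, counting queries and the support of the output. Rubinstein [9] proved a $2^{\Omega(n)}$ query bound for approximate NE. Neither result covers games promised to have a stable equilibrium, and neither involves states. We borrow two ideas from [7]: viewing payoffs as a flow on a hypercube whose sinks are hard to find, and closing the queried set by means of isoperimetry. Hiding a number as the average of many larger ones is familiar from gap-majority composition [13].

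Our algorithm follows the cutting-plane approach to correlated equilibria [10], [11]. A rate of the form $\sqrt N/\epsilon$ also appears in variance reduction for monotone variational inequalities with $N$ summands [12]. There, each summand can be evaluated at mixed strategies, which is not possible here.

### B. Contributions

Write $\Gamma(N,\epsilon)=\min\{\sqrt N/\epsilon,\ 1/\epsilon^2\}$.

- We show that $\tilde\Omega(\Gamma(|S|,\epsilon))$ exact reward queries are needed to locate an $\epsilon$-strongly stable NE, or to reach averaged gap $\epsilon$ in a game that has one (Theorem 1).
- We deduce that finding a stable NE takes $2^{\Omega(n)}$ queries. Under weighted stability, this holds even for an approximate NE of constant accuracy (Corollaries 1 and 2). To our knowledge, no superpolynomial bound with exact payoffs was known under either promise.
- We show that $\Gamma(|S|,\epsilon)$ is attainable for the averaged gap with arbitrary rewards (Theorem 2). Along a single trajectory it is multiplied by the mixing time, and this factor is necessary (Proposition 1).
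- We separate the two structural assumptions of [1]. Under social concavity, the number of queries can be bounded independently of $\epsilon$ (Proposition 2).

### C. Organization

Section II describes the model, and Section III collects probabilistic tools. Section IV constructs the hard games, and Section V proves the lower bounds. Section VI gives the matching algorithm and the two propositions. Section VII concludes. Omitted proofs are in Appendix I.

## II. Problem Formulation

Player $i\in[n]$ has finite state and action sets $S_i,A_i$, a transition matrix $P_i(s_i'|s_i,a_i)$, and a reward function $r_i:S\times A\to[0,1]$, where $S=\prod_iS_i$ and $A=\prod_iA_i$. We put $D=\sum_i|S_i||A_i|$. As in [1], equilibria and deviations are stationary policies that depend on a player's own state.

**Assumption 1.** Given the current states and actions, the chains move independently. Every stationary policy $\pi_i$ induces an ergodic chain $P^{\pi_i}$. There is $\tau\ge1$ such that $\|(\nu-\nu')P^{\pi_i}\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$ for all $i$, $\pi_i$ and distributions $\nu,\nu'$.

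We identify a policy with its stationary occupation measure $\rho_i$ on $S_i\times A_i$. These measures form a polytope $\mathcal P_i$ whose vertices come from deterministic policies [19]. On $\mathcal P=\prod_i\mathcal P_i$, the long-run payoffs and the Nikaido–Isoda function are
$$
V_i(\rho)=\sum_{s,a}r_i(s,a)\prod_j\rho_j(s_j,a_j),\qquad
\Psi(\theta,\rho)=\sum_i\big[V_i(\theta_i,\rho_{-i})-V_i(\rho)\big].
$$
A profile is an $\epsilon$-NE if no player can gain more than $\epsilon$ by deviating.

**Definition 1.** The *averaged gap* of profiles $\rho^1,\rho^2,\ldots$ with probability weights $w_\ell$ is $\max_{\theta\in\mathcal P}\sum_\ell w_\ell\Psi(\theta,\rho^\ell)$.

In [1] the maximum is over a slightly smaller polytope, which changes the gap by $O(n\epsilon)$.

**Definition 2.** A profile $\rho^*$ is a *stable NE* if $\Psi(\rho^*,\rho)>0$ for all $\rho\ne\rho^*$. It is *$L$-strongly stable* if $\Psi(\rho^*,\rho)\ge L\|\rho-\rho^*\|^2$ for all $\rho$.

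A stable NE is the unique NE of the game.

**Definition 3.** The following learners know all the $P_i$, may randomize, and have unlimited computational power.

- A *trajectory learner* plays the game. It chooses every player's action and observes all states and rewards. Its cost is the number of time steps.
- A *query learner* adaptively chooses pairs $(s,a)$ and reads $(r_i(s,a))_{i\in[n]}$ exactly. Its cost is the number of queries.

A query learner can simulate a trajectory learner with one query per step, and a trajectory learner can simulate any decentralized algorithm. Lower bounds for query learners therefore apply to all algorithms in the models of [1]–[3].

## III. Random Flows and Preliminaries

Let $k$ be a large multiple of $4$. Throughout, $o(1)$ refers to $k\to\infty$ and is uniform in the other parameters.

An edge of the hypercube $H=\{\pm1\}^k$ is a pair $(l,z_{-l})$, consisting of a direction and the remaining coordinates. A *flow* $f$ assigns a real number to each edge. Its divergence is
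$$
(Bf)(z)=-\sum_{l=1}^k z_l\,f(l,z_{-l}).
$$
The range of $B$ consists of the functions on $H$ that sum to zero.

Fix a power of two $p\in[2^{-k/4},1/4]$, and let $\kappa=1/(8k^2)$. For each set $Z\subset H$ of $p2^k$ *sinks*, define
$$
\mathcal F_Z=\{f:\ Bf=\kappa(p\mathbf 1-\mathbf 1_Z)\}.
$$
These are parallel affine spaces. Draw $(Z,f)$ with density proportional to $e^{-\|f\|^2/2}$ with respect to the sum of their Lebesgue measures. Let $g=f+\zeta$, where $\zeta$ is an independent standard Gaussian vector, and let
$$
\mathcal E=\{\|f\|_\infty\le k,\ \|\zeta\|_\infty\le k\}.
$$

**Lemma 1.** $\mathbb P(\mathcal E)=1-o(1)$.

Call $Q\subseteq H$ *closed* if each vertex outside $Q$ has fewer than $k/4$ neighbors in $Q$. Intersections of closed sets are closed, so every set $U$ has a smallest closed superset $\operatorname{cl}(U)$.

**Lemma 2.**

(a) If $2|U|<2^{k/4}$, then $|\operatorname{cl}(U)|\le2|U|$.

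(b) If $Q$ is closed, $|Q|\le2^{k/4}$ and $z\notin Q$, then at least $2^{k-1}$ vertices are joined to $z$ by paths of length at most $2k$ that avoid $Q$.

An *inspector* is a randomized procedure that sees all of $g$ and adaptively *opens* vertices. Opening a vertex reveals $f$ on its $k$ edges. The next lemma says that this information barely helps in finding sinks.

**Lemma 3.** Suppose an inspector always stops with a closed set $Q$ of at most $2^{k/4}$ opened vertices, and then names a set $W\subseteq H\setminus Q$. Then
$$
\mathbb E\big[|W\cap Z|\,\mathbf 1_{\mathcal E}\big]\le 8p\,\mathbb E|W|.
$$

Finally, we need a way to distribute a number over states. Let $M\ge1$ be a power of two. A *spread* of $\mu\in\mathbb R$ is a random vector distributed as
$$
X_s=\mu+\sqrt M\,(\omega_s-\bar\omega),\qquad s\in[M],
$$
where $\omega$ is standard Gaussian and $\bar\omega$ is the average of its entries. The entries of a spread are exchangeable, and their average is exactly $\mu$.

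**Lemma 4.** Let $M\ge2$.

(a) Let $\zeta\in\mathbb R$ and $\omega',\omega''\in\mathbb R^{M/2}$ be independent standard Gaussians, and put $g=\mu+\zeta$. The vector with first half $g+\sqrt M(\omega'_t-\bar\omega')$ and second half $2\mu-g+\sqrt M(\omega''_t-\bar\omega'')$ is a spread of $\mu$.

(b) Fix the values of $j<M/2$ entries. The conditional laws of one further entry, under spreads of $\mu$ and of $\mu'$, have Kullback–Leibler (KL) divergence at most $4(\mu-\mu')^2/M$.

## IV. A Family of Games with a Hidden Stable Equilibrium

Stability is hard to conceal, because the deviation payoffs at any profile give a linear inequality that the equilibrium satisfies. We group the players in pairs whose incentives nearly cancel. At most profiles, the inequality then says only that a flow has positive divergence, which reveals nothing about the equilibrium. Divergence cannot be positive everywhere, so we repair the inequality at the sinks by fining the players who are off equilibrium.

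### A. Parameters

Given a small $\epsilon>0$ and an integer $b\ge0$, put $k=4\lceil\log_2(1/\epsilon)\rceil$ and $m=8k$. Let $M$ be the largest power of two not exceeding $\min\{2^b,(2^{19}k^4\epsilon)^{-2}\}$. Let $p$ be the power of two with
$$
2^{16}k^4\epsilon\sqrt M\le p<2^{17}k^4\epsilon\sqrt M .
$$
Then $2^{-k/4}\le p\le1/4$ and $1\le M\le2^{k/2}$. Set
$$
\eta=\frac{\kappa p}{2m},\qquad \gamma=\frac{p}{2^{10}k^3\sqrt M}\ \ge\ 64k\epsilon. \tag{1}
$$

There are $b$ *passive* players. Each has one action, zero reward, and two states drawn uniformly and independently at every step. Rewards will depend only on the states of the first $\log_2M$ of them, which we identify with $s\in[M]$.

There are also $2m$ *active* players, each with one state and actions $\pm1$. We write their action profile as $a=(x,y)$ with $x,y\in\{\pm1\}^m$, and pair player $j$ with player $m+j$.

Draw $(Z,f)$ as in Section III. Independently, draw $x^*$ uniformly from $\{\pm1\}^m$. The equilibrium will be $a^*=(x^*,x^*)$, and we denote its occupation profile by $\rho^*$.

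### B. Rewards

Let
$$
J(a)=\{j:x_j\ne y_j\},\qquad N(a)=|\{j:x_j=y_j=-x_j^*\}|.
$$
If $|J(a)|\ge k$, let $z(a)\in H$ list the values of $x$ on the first $k$ elements of $J(a)$.

For $j\in[m]$, write $J(a)\cup\{j\}=\{j_1<j_2<\cdots\}$. If this set has at least $k$ elements and $j=j_l$ for some $l\le k$, put
$$
F_j(a;f)=f\big(l,(x_{j_{l'}})_{l'\in[k]\setminus\{l\}}\big).
$$
Otherwise put $F_j(a;f)=0$. Note that $F_j$ does not depend on $(x_j,y_j)$. Define
$$
u_j(a;f)=x_jF_j(a;f)-\eta x_jy_j,\qquad u_{m+j}(a;f)=-y_jF_j(a;f)-\eta x_jy_j .
$$

Call $a$ *exceptional* if it is of one of two types:

1. $|J(a)|\ge k$ and $z(a)\in Z$;
2. $|J(a)|<k$ and $N(a)<k$.

The *fine* $\varphi_i(a)$ equals $4k$ if $a$ is exceptional and $a_i\ne a_i^*$, and equals $0$ otherwise.

Given $(Z,f,x^*)$, draw the following spreads independently: a spread $(f^s(e))_s$ of $f(e)$ for every edge $e$, and a spread $(\xi_i^s(a))_s$ of $\varphi_i(a)$ for every active player $i$ and profile $a$. The rewards of the active players are
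$$
r_i(s,a)=\frac12+\frac{u_i(a;f^s)-\xi_i^s(a)}{16k\sqrt M}. \tag{2}
$$

Let $\mathcal B$ be the event that $\|f\|_\infty\le k$ and every entry of every spread is within $k\sqrt M$ of its mean. There are $2^{O(k)}$ entries, and each violates this bound with probability at most $2e^{-k^2/2}$. With Lemma 1, this gives $\mathbb P(\mathcal B)=1-o(1)$. On $\mathcal B$, the numerator in (2) has absolute value at most $5k+1+2k\sqrt M\le8k\sqrt M$, so all rewards lie in $[0,1]$.

Let $\delta_i(\rho)$ be the probability that active player $i$ plays $-a_i^*$ under $\rho$.

**Lemma 5.** On $\mathcal B$, every $\rho\in\mathcal P$ satisfies $\Psi(\rho^*,\rho)\ge\gamma\max_i\delta_i(\rho)$. In particular, $\rho^*$ is $\epsilon$-strongly stable.

*Proof.* Since $u_i$ is affine in the flow, the numerator in (2) averages over $s$ to $u_i(a;f)-\varphi_i(a)$. For a pure profile $a\ne a^*$, put $\psi(a)=16k\sqrt M\,\Psi(\rho^*,a)$. A player who plays $a_i^*$ is never fined, so
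$$
\psi(a)=\sum_i\big[u_i(a_i^*,a_{-i};f)-u_i(a;f)+\varphi_i(a)\big].
$$

If $a$ is exceptional, each player with $a_i\ne a_i^*$ contributes at least $4k-2(k+\eta)\ge1$, and the other players contribute $0$.

Otherwise there are no fines, and pair $j$ contributes
$$
(x_j^*-x_j)(F_j-\eta y_j)+(x_j^*-y_j)(-F_j-\eta x_j)
=-(x_j-y_j)F_j+\eta\big[2x_jy_j-x_j^*(x_j+y_j)\big].
$$
The first term on the right vanishes for $j\notin J(a)$. It also vanishes for $j\in J(a)$ when $|J(a)|<k$. Summing over $j$ gives
$$
\psi(a)=4\eta N(a)-2\eta|J(a)|+
\begin{cases}2(Bf)(z(a)),&|J(a)|\ge k,\\ 0,&|J(a)|<k.\end{cases}
$$
In the first case $z(a)\notin Z$, so $\psi(a)\ge2\kappa p-2\eta m=\kappa p$. In the second case $N(a)\ge k$, so $\psi(a)\ge2\eta k=\kappa p/8$.

Thus $\Psi(\rho^*,a)\ge\gamma$ for every $a\ne a^*$. By multilinearity,
$$
\Psi(\rho^*,\rho)=\mathbb E_{a\sim\rho}\Psi(\rho^*,a)\ge\gamma\,\mathbb P_{a\sim\rho}(a\ne a^*)\ge\gamma\max_i\delta_i(\rho).
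$$
Finally, $\|\rho-\rho^*\|^2=2\sum_i\delta_i(\rho)^2\le32k\max_i\delta_i(\rho)$, and $\gamma/(32k)\ge\epsilon$ by (1). ∎

## V. Lower Bounds for Games with Stable Equilibrium

### A. The Main Lower Bound

**Theorem 1.** There are absolute constants $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $b\ge0$ be an integer, and put $k=4\lceil\log_2(1/\epsilon)\rceil$. There is a distribution over games with $n=16k+b$ players, $|S|=2^b$, $|S_i||A_i|=2$, and i.i.d. uniform states, each having an $\epsilon$-strongly stable NE $\rho^*$, such that a query learner with at most
$$
\frac{c}{k^{11}}\min\Big\{\frac{\sqrt{|S|}}{\epsilon},\ \frac1{\epsilon^2}\Big\}
$$
queries succeeds with probability at most $1/6$ in each of these tasks:

(a) finding $\rho\in\mathcal P$ with $\|\rho-\rho^*\|\le1/2$;

(b) finding an $\epsilon$-NE;

(c) finding a weighted sequence of profiles, of any length, with averaged gap at most $\epsilon$.

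*Proof.* We use the games of Section IV conditioned on $\mathcal B$.

Success in any of the tasks reveals $x^*$ by rounding. In (a), we have $2\delta_i(\rho)^2\le1/4$. In (b), we have $\Psi(\rho^*,\rho)\le2m\epsilon\le\gamma/4$, so $\delta_i(\rho)\le1/4$ by Lemma 5. In (c), the same lemma gives $\gamma\,\delta_i(\sum_\ell w_\ell\rho^\ell)\le\epsilon$.

Let $\mathbb P$ be the unconditioned law, and let the learner act arbitrarily on answers outside $[0,1]$. Since $\mathbb P(\mathcal B)=1-o(1)$, it suffices to show that a learner with
$$
T\le\frac{M}{2^{26}k^3p} \tag{3}
$$
queries guesses $x^*$ with $\mathbb P$-probability at most $5/64+o(1)$. Indeed, the right side of (3) is at least $\sqrt M/(2^{43}k^7\epsilon)\ge\Gamma(|S|,\epsilon)/(2^{63}k^{11})$. We may assume that the queries $(s^t,a^t)\in[M]\times A$ are distinct.

Let $\mathbb P_0$ be the law of the same construction with all fines set to zero. The definition of an exceptional profile is unchanged. Put $h=\lfloor M/(2^{17}k^3)\rfloor$, which may be $0$.

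*Step 1: queries of type 2 under $\mathbb P_0$.* Under $\mathbb P_0$, the rewards are independent of $x^*$, and hence so are the queries. If $|J(a)|<k$, then $N(a)$ is a sum of at least $7k$ independent fair bits. By Hoeffding's inequality, $\mathbb P_0(N(a)<k)\le e^{-25k/14}\le2^{-2k}$. Since $T\le2^{3k/4}$, a query of type 2 occurs with probability $o(1)$.

*Step 2: queries of type 1 under $\mathbb P_0$.* We let an inspector simulate the learner. It generates the $\xi_i^s(a)$, which are now spreads of $0$, from its own randomness. To answer a query $(s,a)$, it also needs $f^s(e)$ for at most $m$ edges $e$.

When $e$ is needed at its $t$-th distinct state, the inspector uses the $t$-th entry of the vector in Lemma 4(a), with $\mu=f(e)$ and $g=g(e)$. If $M=1$, it uses $f(e)$. Given $(Z,f)$, these vectors are independent spreads. By exchangeability, $(Z,f)$ and the simulated transcript therefore have the same joint law as under $\mathbb P_0$.

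The first half of each vector can be computed without knowing $f(e)$. Call $e$ *heavy* once it is needed at more than $M/2$ distinct states. At that moment the inspector adds an endpoint of $e$ to a set $U$, initially empty, and opens $\operatorname{cl}(U)$ before answering. Let $Q_t$ be the opened set after query $t$, with $Q_0=\emptyset$. By (3),
$$
|U|\le\frac{2mT}{M}\le\frac{1}{2^{22}k^2p}.
$$
Lemma 2(a) then gives $|Q_T|\le1/(k^2p)\le2^{k/4}$.

Consider the sets $Q_t\setminus Q_{t-1}$ and $\{z(a^t)\}\setminus Q_{t-1}$, where the latter is empty if $|J(a^t)|<k$. The inspector knows both while its opened set is still $Q_{t-1}$. We may therefore stop it there and apply Lemma 3 to either set. Let $C$ count the times $t$ with $z(a^t)\in Z\setminus Q_{t-1}$. Summing over $t$ yields
$$
\mathbb E\big[|Q_T\cap Z|\mathbf 1_{\mathcal E}\big]\le8p\,\mathbb E|Q_T|\le\frac8{k^2},
\qquad \mathbb E[C\mathbf 1_{\mathcal E}]\le8pT.
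$$
If $Q_T\cap Z=\emptyset$, then $C$ is exactly the number of queries of type 1. Since $h+1\ge M/(2^{17}k^3)$, Markov's inequality, Lemma 1 and Step 1 give
$$
\mathbb P_0(\text{more than }h\text{ exceptional queries})\le\frac{8pT}{h+1}+o(1)\le\frac1{64}+o(1). \tag{4}
$$

*Step 3: restoring the fines.* Condition on $x^*$, $Z$, $f$, all the $f^s$, and the learner's coins. These have the same law under $\mathbb P$ and $\mathbb P_0$, and they determine which profiles are exceptional. Abort the run just before the answer to its $(h+1)$-th exceptional query.

A nonexceptional query has the same conditional answer law under both measures. An exceptional query reveals one new entry in each of $2m$ independent spreads. Fewer than $h\le M/2$ entries of these spreads are already known, and their means under the two measures differ by at most $4k$. By Lemma 4(b) and the chain rule, the laws of the possibly aborted transcript have KL divergence at most
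$$
h\cdot2m\cdot\frac{4(4k)^2}{M}=\frac{2^{10}k^3h}{M}\le\frac1{128}.
$$
By Pinsker's inequality, their total variation distance is at most $1/16$.

Consider the event that the run is aborted or ends with a correct guess. Under $\mathbb P_0$ the learner's guess is independent of $x^*$, so by (4) this event has probability at most $1/64+2^{-m}+o(1)$. Under $\mathbb P$ it therefore has probability at most $5/64+o(1)$. ∎

### B. Exponential Lower Bounds

**Corollary 1.** Let $n$ be a large multiple of $64$. In $n$-player games with one state, two actions per player, and a stable NE, finding that NE with probability $2/3$ requires $2^{n/64}/\operatorname{poly}(n)$ payoff queries. This remains true for payoffs with $O(n)$ bits.

*Proof.* Take $b=0$ and $\epsilon=2^{-n/64}$ in Theorem 1. Rounding the rewards to multiples of $\epsilon$ changes each $\Psi(\rho^*,a)$ by at most $2m\epsilon\le\gamma/4$, so it preserves stability. A learner for the unrounded games can perform this rounding itself. ∎

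These games satisfy the Minty condition. Given expected payoffs at mixed profiles, the algorithm of [6, Theorem 1.5] finds a $2^{-n/64}$-NE, and hence $a^*$, in polynomial time. Stability thus separates expected payoffs from realized payoffs exponentially.

The definition of social concavity in [1] allows a positive weight for each player, and it is natural to allow the same for stability. Call $\rho^*$ *$\lambda$-stable* if
$$
\sum_i\lambda_i\big[V_i(\rho_i^*,\rho_{-i})-V_i(\rho)\big]>0\qquad\text{for all }\rho\ne\rho^*.
$$
In a one-state game, this condition makes $\rho^*$ the only coarse correlated equilibrium, so the empirical play of no-regret learners converges to it. Nevertheless, it does not permit efficient learning even at constant accuracy.

We use the following result of [9]. There is a constant $\epsilon_R\in(0,1)$ such that a randomized algorithm that finds, with high probability, an $\epsilon_R$-NE of every $n$-player two-action game needs $2^{\Omega(n)}$ payoff queries.

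**Corollary 2.** Let $\epsilon_1=\epsilon_R/4$, and let $n$ be a large multiple of $128$. Consider $n$-player games with one state and two actions per player that have a $\lambda$-stable NE, for known weights $\lambda_i\in[2^{-O(n)},1]$. Finding an $\epsilon_1$-NE with probability $2/3$ requires $2^{\Omega(n)}$ queries.

*Proof.* Draw a game $G$ with $n/2$ players from Theorem 1 with $b=0$. Let $G'$ be any two-action game on $n/2$ further players. In the *combined game*, the first group plays $G$. The second group plays $G'$ unless the first group plays $a^*$. In that case, each member of the second group receives $1$ for action $+1$ and $0$ for action $-1$.

Give the two groups weights $1$ and $\gamma/n$, and consider deviations to $(a^*,\mathbf 1)$. At a pure profile with $a\ne a^*$, the weighted sum of gains is at least $\gamma-\gamma/2$. If $a=a^*$, it is positive unless the second group plays $\mathbf 1$. By multilinearity, $(a^*,\mathbf 1)$ is $\lambda$-stable.

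Take a $T$-query learner for combined games, and run it on $G$ and $G'$ placed side by side, without the exception at $a^*$. Let $q$ be the probability that its output assigns to $a=a^*$. Let $\mathcal A$ be the event that it queries a profile with $a=a^*$, or that $q\ge\epsilon_1$.

On $\mathcal A$, the profile $a^*$ belongs to a known list of at most $T+1/\epsilon_1$ candidates. It can be recognized as the only NE of $G$ with $O(n)$ queries per candidate. By Theorem 1, either $T=2^{\Omega(n)}$, or $\mathbb P(\mathcal A)\le1/6$ for every $G'$. Assume the latter.

Outside $\mathcal A$, the run coincides with the run on the combined game. Hence, with probability at least $1/2$, the output is an $\epsilon_1$-NE of the combined game with $q<\epsilon_1$. A deviation that gains $d$ in $G'$ then satisfies $(1-q)d-q\le\epsilon_1$, so $d\le3\epsilon_1$.

Sampling $G$ internally, we obtain a $T$-query algorithm that finds a $3\epsilon_1$-NE of any $G'$ with probability at least $1/2$. Repeating it $n$ times and checking the candidates by sampling gives an $\epsilon_R$-NE with high probability, using $nT+\operatorname{poly}(n)$ queries. Thus $T=2^{\Omega(n)}$ by [9]. ∎

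## VI. A Matching Learning Algorithm

### A. General Rewards

Under a deterministic policy profile, each joint state has a single reward vector, so one visit to that state reveals it. This leads to the following estimator.

**Lemma 6.** Let $\sigma$ be a deterministic profile, $\Delta\in(0,D]$ and $\beta\in(0,1)$. From any starting state, a trajectory learner can compute an affine function $\hat\Psi$ such that, with probability at least $1-\beta$,
$$
|\hat\Psi(\theta)-\Psi(\theta,\sigma)|\le\Delta\qquad\text{for all }\theta\in\mathcal P.
$$
It uses $\tau\,\Gamma(|S|,\Delta)\operatorname{poly}\big(D,\log\frac{2D}{\Delta\beta}\big)$ steps. A query learner can do the same without the factor $\tau$.

We denote this procedure by $\mathrm{Est}(\sigma,\Delta)$. Algorithm 1 applies it to many profiles at low accuracy and to few profiles at high accuracy, following Levin's work-investment strategy (see [14]).

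---

**Algorithm 1: Cutting planes with a multiscale search**

**Input:** $\epsilon,\alpha\in(0,1/2)$. Put $\epsilon'=\epsilon/6$, $\Lambda=\lceil3D\ln(n/\epsilon')\rceil$ and $\mathcal K_1=\mathcal P$. Let $\mathcal D$ be the set of numbers $2^{j-1}\epsilon'$, $j\ge0$, that are at most $n+1$.

**For** $\ell=1,\ldots,\Lambda$, while $\mathcal K_\ell\ne\emptyset$:

1. Let $\theta^\ell$ be the centroid of $\mathcal K_\ell$. Write each $\theta_i^\ell$ as a mixture of vertices of $\mathcal P_i$, and let $\mu^\ell$ be the product of these mixtures.
2. For each $\Delta\in\mathcal D$, draw $\lceil4|\mathcal D|(\Delta/\epsilon')\ln(2\Lambda/\alpha)\rceil$ independent profiles $\sigma\sim\mu^\ell$. Accept $\sigma$ if $\hat\Psi=\mathrm{Est}(\sigma,\Delta/2)$ satisfies $\epsilon'-\hat\Psi(\theta^\ell)\ge\Delta/2$.
3. Let $\sigma^\ell$ be an accepted profile, and fail if there is none. Compute $\hat\Psi_\ell=\mathrm{Est}(\sigma^\ell,\epsilon')$, and set $\mathcal K_{\ell+1}=\{\theta\in\mathcal K_\ell:\hat\Psi_\ell(\theta)>2\epsilon'\}$.

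**Output:** the profiles $\sigma^\ell$, with probability weights $w$ minimizing $\max_{\theta\in\mathcal P}\sum_\ell w_\ell\hat\Psi_\ell(\theta)$.

---

**Theorem 2.** Under Assumption 1 and for arbitrary rewards, Algorithm 1 reaches averaged gap at most $\epsilon$ with probability at least $1-\alpha$, in
$$
\tau\cdot\min\Big\{\frac{\sqrt{|S|}}\epsilon,\ \frac1{\epsilon^2}\Big\}\cdot\operatorname{poly}\Big(D,\log\frac1{\epsilon\alpha}\Big)
$$
time steps. A query learner attains the same bound without $\tau$. If $\rho^*$ is $L$-strongly stable, the output also satisfies $\|\sum_\ell w_\ell\sigma^\ell-\rho^*\|^2\le\epsilon/L$.

*Proof.* The number of calls to $\mathrm{Est}$ is polynomial in $D$, $1/\epsilon$ and $\log(1/\alpha)$. Choose $\beta$ so that all calls are accurate with probability at least $1-\alpha/2$.

Fix a round, and let $Y=\epsilon'-\Psi(\theta^\ell,\sigma)$ for $\sigma\sim\mu^\ell$. By multilinearity, $\mathbb E\Psi(\theta^\ell,\sigma)=\Psi(\theta^\ell,\theta^\ell)=0$. Since $Y\le n+1$,
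$$
\epsilon'=\mathbb EY\le\frac{\epsilon'}2+\sum_{\Delta\in\mathcal D}2\Delta\,\mathbb P(Y\ge\Delta).
$$
Some $\Delta\in\mathcal D$ therefore has $\mathbb P(Y\ge\Delta)\ge\epsilon'/(4|\mathcal D|\Delta)$. Except with probability $\alpha/(2\Lambda)$, a profile with $Y\ge\Delta$ is drawn at that scale. When the estimates are accurate, this profile is accepted, and every accepted profile has $Y\ge0$.

Thus, with probability at least $1-\alpha$, all estimates are accurate and $\hat\Psi_\ell(\theta^\ell)\le2\epsilon'$ in every round. Each cut then excludes the centroid. By Grünbaum's inequality [17], it retains at most a fraction $1-1/e$ of the volume, measured in the affine hull of $\mathcal P$.

Suppose that some $\theta\in\mathcal P$ has $\Psi(\theta,\sigma^\ell)>4\epsilon'$ for all $\ell$, and put $t=\epsilon'/n$. On the set $(1-t)\theta+t\mathcal P$, we have $\Psi(\cdot,\sigma^\ell)>3\epsilon'$ and hence $\hat\Psi_\ell>2\epsilon'$. This set survives every cut. Its relative volume is at least $t^D>(1-1/e)^\Lambda$, a contradiction.

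By the minimax theorem, some weights have averaged gap at most $4\epsilon'$. The weights chosen from the estimates then have gap at most $6\epsilon'=\epsilon$. The distance bound follows by taking $\theta=\rho^*$ and applying Jensen's inequality.

Finally, apart from $\tau$ and the polynomial factor, the cost of scale $\Delta\ge\epsilon'/2$ is
$$
\frac\Delta{\epsilon'}\,\Gamma(|S|,\Delta)=\min\Big\{\frac{\sqrt{|S|}}{\epsilon'},\frac1{\Delta\epsilon'}\Big\}\le2\,\Gamma(|S|,\epsilon').
$$
Step 3 obeys the same bound. Summing over scales and rounds completes the proof. ∎

**Remark 1.** The games of Theorem 1 have $D=O(\log(|S|/\epsilon))$. For tasks (a) and (c), the two theorems therefore agree up to powers of $\log(|S|/\epsilon)$. Ignoring logarithms, a query bound $\operatorname{poly}(D)\,|S|^u\epsilon^{-v}$ with $u\ge0$ is attainable for these tasks if and only if
$$
v\ge1\quad\text{and}\quad2u+v\ge2.
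$$
Necessity follows by taking $|S|=1$ and $|S|\approx\epsilon^{-2}$. Sufficiency follows from $\Gamma(|S|,\epsilon)\le|S|^{t/2}\epsilon^{-(2-t)}$ for $t\in[0,1]$.

### B. The Mixing Time

The factor $\tau$ in Theorem 2 cannot be removed. The reason is simpler than in Theorem 1: a trajectory learner must wait for rare states, which a query learner can read at once.

**Proposition 1.** Let $\tau\ge1$, $b\ge1$, and let $\epsilon,k$ be as in Theorem 1. In games with $b+1$ players, $|S|=2^b$ and $|S_i||A_i|=2$, a trajectory learner needs $\Omega(\tau\,\Gamma(|S|,\epsilon)/k^3)$ steps to reach averaged gap $\epsilon$ with probability $2/3$.

*Proof.* Let $M$ be the largest power of two not exceeding $\min\{2^{b-1},(32k\epsilon)^{-2}\}$, and put $q=16k\epsilon\sqrt M\le1/2$. Each of $b$ passive players redraws its binary state with probability $1/\tau$ per step, so Assumption 1 holds. The first is a switch that starts off and is redrawn as on with probability $q$. The others are redrawn uniformly, and $\log_2M$ of them encode $s\in[M]$.

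Let $X$ be a spread of a uniform sign $\mu$. The only active player has one state and two actions. It receives $1/2+X_s/(4k\sqrt M)$ if it takes its second action while the switch is on, and $1/2$ otherwise. These rewards lie in $[0,1]$ with probability $1-o(1)$. The long-run payoffs of the two actions differ by $4\epsilon\mu$, so averaged gap $\epsilon$ reveals $\mu$.

By Lemma 4(b) and Pinsker's inequality, the first $h=\lfloor M/2^{11}\rfloor$ entries encountered allow $\mu$ to be guessed with probability at most $1/2+1/32$. A new entry is encountered only when one of the at most $k$ relevant chains is redrawn and the switch is then on. In $T$ steps, the expected number of such times is at most $kqT/\tau$.

If $T\le\tau M/(2^{15}kq)$, more than $h$ entries are therefore encountered with probability at most $1/16$. The success probability is then at most $19/32+o(1)<2/3$. This threshold equals $\tau\sqrt M/(2^{19}k^2\epsilon)=\Omega(\tau\,\Gamma(|S|,\epsilon)/k^3)$. ∎

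### C. Socially Concave Games

Social concavity [20], [1] requires in particular that each $V_i(\rho_i,\cdot)$ be convex on $\prod_{j\ne i}\mathcal P_j$. This requirement alone rules out an analogue of Theorem 1.

**Proposition 2.** In a socially concave game, a query learner finds an $\epsilon$-NE with probability at least $1-\alpha$ using $O\big(D^2\min\{|S|,\ n^2\epsilon^{-2}\log(2D/\alpha)\}\big)$ queries.

*Proof.* Choose affine coordinates on each $\mathcal P_j$. On the relative interior, the Hessian of $V_i(\rho_i,\cdot)$ is positive semidefinite. Its diagonal vanishes by multilinearity, so the Hessian is zero and the function is affine. Hence, for a fixed deterministic profile $\sigma$,
$$
V_i(\rho)=V_i(\rho_i,\sigma_{-i})+\sum_{j\ne i}\big[V_i(\rho_i,\rho_j,\sigma_{-ij})-V_i(\rho_i,\sigma_{-i})\big].
$$
The linear and bilinear forms on the right have $O(D^2)$ coefficients in total. Each coefficient is an average of at most $|S|$ rewards with known weights. Compute it exactly, or estimate it within $\epsilon/(4n)$ by sampling, whichever is cheaper.

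The resulting payoffs are within $\epsilon/2$ of the $V_i$. They are continuous and linear in each player's own variable, so they admit a NE [21]. That profile is an $\epsilon$-NE of the true game. ∎

## VII. Conclusions

With pooled observations and exact rewards, the cost of a small averaged Nikaido–Isoda gap is governed by $\min\{\sqrt{|S|}/\epsilon,1/\epsilon^2\}$. The promise of an $\epsilon$-strongly stable equilibrium does not lower this cost. The exponent $2$ in [1] can thus be reduced only by paying a power of the joint state space, and it can never be reduced below $1$.

We have not optimized the logarithms or the dependence on $D$. Our upper bounds are centralized and count only interaction with the game. For task (b) of Theorem 1 we proved a lower bound only, and the exact cost of an $\epsilon$-NE under stability remains open.

## Appendix I: Omitted Proofs

***Proof of Lemma 1.*** Given $Z$, the flow $f$ is the sum of the minimum-norm element $f^0$ of $\mathcal F_Z$ and a standard Gaussian vector in $\ker B$. The function $v=\kappa(p\mathbf 1-\mathbf 1_Z)$ sums to zero, so
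$$
f^0=\int_0^\infty B^\top e^{-tBB^\top}v\,dt.
$$
Here $B^\top$ takes differences along edges, and $e^{-tBB^\top}$ is the semigroup of the walk that redraws each coordinate uniformly at rate $2$.

Couple two such walks from adjacent vertices by using the same redraws. They coincide once the differing coordinate is redrawn. The values of $v$ differ by at most $\kappa$, so $\|B^\top e^{-tBB^\top}v\|_\infty\le\kappa e^{-2t}$. Hence $\|f^0\|_\infty\le1$.

Each coordinate of $f-f^0$ and of $\zeta$ is a centered Gaussian of variance at most $1$. A union bound gives $\mathbb P(\mathcal E^c)\le k2^{k+1}e^{-(k-1)^2/2}$. ∎

***Proof of Lemma 2.*** (a) This is the argument of [7, Lemma 8]. The closure is obtained by repeatedly adding a vertex with at least $k/4$ neighbors in the current set. Suppose $U\ne\emptyset$ and $|U|$ vertices have been added. The resulting $2|U|$ vertices span at least $|U|k/4$ edges. By the edge-isoperimetric inequality [18], they span at most $|U|\log_2(2|U|)<|U|k/4$ edges, a contradiction.

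(b) Consider walks from $z$ that avoid $Q$ and never flip a coordinate twice. After $j$ steps, there are at least $3k/4-j$ ways to continue. A vertex at distance $l$ is the endpoint of at most $l!$ such walks. The set $R$ of endpoints therefore satisfies
$$
|R|\ge\sum_l\binom{3k/4}{l}=2^{3k/4}.
$$

Choose $z^0\in R$ and $z'\in H$ independently and uniformly. As in [22], walk from $z^0$ to $z'$ by correcting the coordinates in order. The $j$-th vertex of this walk is $(z'_{\le j},z^0_{>j})$. It equals a given vertex with probability at most $2^{-j}\cdot2^j/|R|$. The walk thus meets $Q$ with probability at most
$$
(k+1)|Q|/|R|\le(k+1)2^{-k/2}\le1/2.
$$
Hence at least half of all $z'$ can be reached from $z$, through $R$, in at most $2k$ steps outside $Q$. ∎

***Proof of Lemma 3.*** Fix the inspector's private randomness, a closed set $Q$ with $|Q|\le2^{k/4}$, and a vertex $z\notin Q$. Let $\mathcal A$ be the event that the opened set is $Q$ and $z\in W$. This event depends only on $g$ and on the values of $f$ on edges incident to $Q$.

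Let $R'$ be the set of vertices given by Lemma 2(b). For $z'\in R'\setminus\{z\}$, fix a simple path from $z$ to $z'$ that has length at most $2k$ and avoids $Q$. Let $\chi$ be the unit flow along it, so that $B\chi=\mathbf 1_{\{z\}}-\mathbf 1_{\{z'\}}$. On the event $\{z\in Z,\ z'\notin Z\}$, move the sink from $z$ to $z'$ by the map
$$
(Z,f,g)\ \longmapsto\ \big((Z\setminus\{z\})\cup\{z'\},\ f+\kappa\chi,\ g\big).
$$
This map is injective and preserves the underlying Lebesgue measures. It also preserves $\mathcal A$, because no edge of the path is incident to $Q$.

The density of $(Z,f,g)$ is proportional to $\exp(-\|f\|^2/2-\|g-f\|^2/2)$. At a point of $\mathcal E$, the map lowers its logarithm by
$$
\kappa\langle f-\zeta,\chi\rangle+\kappa^2\|\chi\|^2\le4k^2\kappa+2k\kappa^2<\ln2.
$$
Therefore
$$
\mathbb P(\mathcal A,\ \mathcal E,\ z\in Z,\ z'\notin Z)\le2\,\mathbb P(\mathcal A,\ z'\in Z).
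$$
This also holds trivially for $z'=z$. Sum over $z'\in R'$. Since $|R'\setminus Z|\ge2^{k-2}$ and $|Z|=p2^k$, we obtain
$$
\mathbb P(\mathcal A,\ \mathcal E,\ z\in Z)\le8p\,\mathbb P(\mathcal A).
$$
Summing over $Q$ and $z$, and averaging over the private randomness, proves the lemma. ∎

***Proof of Lemma 4.*** (a) In the definition of a spread, split $\omega$ into halves $\omega',\omega''$, and put $\zeta=\sqrt M(\bar\omega'-\bar\omega'')/2$. This is a standard Gaussian, independent of the two centered halves. Moreover, $\sqrt M(\bar\omega'-\bar\omega)=\zeta$ and $\sqrt M(\bar\omega''-\bar\omega)=-\zeta$. Substituting gives the stated representation.

(b) A spread of $\mu$ is a vector of independent $N(0,M)$ variables conditioned to have sum $M\mu$. Given $j$ entries with sum $\Sigma$, another entry is Gaussian with mean $(M\mu-\Sigma)/(M-j)$ and variance $M(1-1/(M-j))\ge M/2$. Replacing $\mu$ by $\mu'$ moves the mean by at most $2|\mu-\mu'|$ and leaves the variance unchanged. The KL divergence is thus at most $4(\mu-\mu')^2/M$. ∎

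***Proof of Lemma 6.*** We first estimate the payoffs of a deterministic profile $\sigma$ within $\Delta'=\Delta/(2D)$. Let $\nu$ be its known stationary distribution on $S$, and let $\sigma(s)$ be the joint action it prescribes at $s$. Draw $K=\lceil8\Gamma(|S|,\Delta')\rceil$ independent states from $\nu$. State $s$ is seen with probability $q_s=1-(1-\nu(s))^K$. The Horvitz–Thompson estimator [15]
$$
\hat V_i=\sum_{s\text{ seen}}\frac{\nu(s)}{q_s}\,r_i(s,\sigma(s))
$$
is unbiased for $V_i(\sigma)$.

The events that distinct states are seen are negatively correlated, because $1-\nu(s)-\nu(s')\le(1-\nu(s))(1-\nu(s'))$. Using $r_i\in[0,1]$ and $e^x-1\ge\max\{x,x^2/2\}$ for $x\ge0$, we get
$$
\operatorname{Var}\hat V_i\le\sum_{s:\,\nu(s)>0}\frac{\nu(s)^2}{e^{K\nu(s)}-1}\le\min\Big\{\frac{2|S|}{K^2},\frac1K\Big\}\le\frac{\Delta'^2}{8}.
$$
The error therefore exceeds $\Delta'$ with probability at most $1/8$.

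A query learner draws these samples directly. A trajectory learner plays $\sigma$ and records a sample every $\lceil\tau\ln(8nK)\rceil$ steps. By Assumption 1, the conditional law of each sample is within total variation $1/(8K)$ of $\nu$. The failure probability is thus at most $1/4$, whatever the past. Taking the median of $O(\log(2D/\beta))$ repetitions reduces it to $\beta/(n(D+1))$.

It remains to handle all deviations at once. Among the vertices of $\mathcal P_i$, choose a basis of their linear span with maximal absolute determinant. By Cramer's rule, every $\theta_i\in\mathcal P_i$ has coefficients in $[-1,1]$ in this basis, which is a barycentric spanner in the sense of [16].

Estimate the payoffs at $\sigma$ and at the at most $D$ deterministic profiles in which one player switches to an element of its basis. Since $V_i(\theta_i,\sigma_{-i})$ is linear in $\theta_i$, these estimates define an affine function within $(D+n)\Delta'\le\Delta$ of $\Psi(\cdot,\sigma)$. The cost bound follows from $\Gamma(|S|,\Delta')\le4D^2\,\Gamma(|S|,\Delta)$. ∎
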